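\documentclass[10pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\NN}{\mathcal{N\!N}}
\newcommand{\Adm}{\Theta^h_{L,W}}
\newcommand{\egen}{\varepsilon^{\mathrm{gen}}_n}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Dv}{Div}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\title{An elementary proof of PAC-learnability for NeuralODE\\
with Runge-Kutta time integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
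\maketitle

\begin{abstract}
A NeuralODE models a probability distribution by moving a source measure along
a neural vector field. Ehrhardt, Gottschalk and Riedlinger stated that maximum
likelihood training of this model, with ReQU networks and second order
Runge-Kutta time integration, is probably approximately correct (PAC) in the
Kullback-Leibler divergence. Their argument combines Schauder theory, a
universal approximation theorem, a second order error analysis of the numerical
Jacobian, and chaining.

We give a short, self-contained proof from Taylor's formula and Hoeffding's
inequality. The model error is a telescoping sum along the numerical
trajectory, and the generalization error is a union bound over one grid. We
obtain the same sample requirement for the same targets, widths and step sizes,
after correcting a degenerate formula for the depth. With wider networks and
smaller steps, the proof gives a polynomial sample requirement in place of the
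exponential one.
\end{abstract}

\noindent\textbf{Key words.} NeuralODE $\bullet$ Runge-Kutta schemes $\bullet$
continuity equation $\bullet$ PAC learning.

\smallskip
\noindent\textbf{AMS subject classifications.} 68T05, 62G07, 65L06.

\section{Introduction}

A NeuralODE \cite{chen} generates samples by transporting a simple source
distribution along a vector field, which is parametrized by a neural network
and fitted by maximum likelihood. On a computer, the flow is replaced by
finitely many steps of an integrator. A convergence theory must therefore treat
the network size, the step size and the sample size together.

For exact flows on the cube, Marzouk, Ren, Wang and Zech \cite{marzouk} obtain
nearly minimax rates in the Hellinger distance. This theory is extended to
higher order activations in \cite{GPR}, and the regularity of vector fields
arising from Beckmann's problem is developed in \cite{GR}. Time discretization
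has been studied in detail for the probability flow ODE of diffusion models,
see e.g.\ \cite{LWCC}, where the field is trained by score matching.

The work closest to ours is that of Ehrhardt, Gottschalk and Riedlinger
\cite{EGR}. Its main theorem asserts that maximizing the likelihood of a second
order Runge-Kutta model learns smooth positive densities on a ball, with an
explicit PAC bound in the Kullback-Leibler (KL) divergence. We know of no other
proof of this theorem. The one given here is simpler in three respects.

First, we never compare the integrator with an exact flow. In \cite{EGR}, a
model error of order $h^2$ in the step size $h$ is derived from a second order
estimate for the Jacobian, using the global Runge-Kutta error, quadrature
remainders and three derivatives of the network. But the KL divergence is
quadratic in the log-density ratio, so a first order estimate is enough. That
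estimate is a telescoping sum, and it only asks the network to solve a
continuity equation up to a small residual. Density ratios are followed step by
step in a similar way in \cite{LWCC}.

Secondly, such a network can be written down. As in \cite{EGR}, we start from
Moser's linear interpolation of densities \cite{moser}. We solve the resulting
divergence equation by averaging over rotations, which replaces Beckmann's
problem and the Schauder estimates. Local Taylor polynomials then replace the
approximation theorem of \cite{belomestny}.

Finally, the step size condition that makes the scheme invertible also bounds
every log-density by $d/h$ in dimension $d$. Hence one grid and Hoeffding's
inequality replace the inequalities of Dudley and McDiarmid. The Lipschitz
constant in the parameters enters only through its logarithm, so a crude bound
suffices. In \cite{EGR} it enters as a factor, which causes the exponential
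sample requirement. Beyond textbook analysis, Hoeffding's inequality is the
only result we quote.

Two points about the statement need care. The depth printed in \cite{EGR} is
nonpositive for large sample size $n$, although the argument there needs it to
be large. We prove the theorem for every depth $L_n\to\infty$ with
$L_n=o(\ln n)$. Also, \cite{EGR} works throughout with hypotheses that satisfy
the step size condition and preserve the ball. We write these two properties
into the definition of the hypothesis space. See Remark~\ref{rem:schedule} for
details.

Section~\ref{sec:flows} describes the target measures and solves the divergence
equation. Section~\ref{sec:learning} sets up the integrator, the networks and
the learner. Section~\ref{sec:main} bounds the model error and the
generalization error and deduces the main theorem, which consists of
Theorems~\ref{thm:learn} and~\ref{thm:pac}.

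\section{Construction of generative flows}\label{sec:flows}

Fix integers $d\ge1$ and $k\ge4$, and put $r=k-1\ge3$. Let
$\Omega=\{x\in\R^d:|x|\le\frac12\}$ and $Z=\Omega\times[0,1]$, with points
$z=(x,t)$. Densities are taken with respect to the uniform distribution $\nu$
on $\Omega$. Matrices carry the spectral norm $\|\cdot\|$, and
$\|\cdot\|_{C^\ell}$ is the largest supremum of a partial derivative of order
at most $\ell$. The operators $D$, $\nabla$ and $\dv$ act on $x$ only.

\subsection{Target Measures}

We use the target spaces of \cite{EGR}. The space $\mathcal T_{d,k}$ consists
of the probability measures whose density lies in $C^{k,\alpha}(\Omega)$ for
some $\alpha\in(0,1]$ and is positive in the interior of $\Omega$. The subspace
$\mathcal T_{d,k,H}$ consists of those of the form $(\Phi_1^{-1})_*\nu$, where
$\Phi_t:\Omega\to\Omega$ is the flow of a field $\xi$ tangent to
$\partial\Omega$ with $\|\xi\|_{C^k(Z)}\le H$. It is more convenient to work
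with
\[
 \mathcal P_B=\{\mu=f\nu \text{ a probability measure}:\
 \|\ln f\|_{C^r(\Omega)}\le B\}.
\]

\begin{lemma}[Regularity of the Targets]\label{lem:target}
There is $B=B(d,k,H)$ with $\mathcal T_{d,k,H}\subset\mathcal P_B$.
\end{lemma}

\begin{proof}
By Liouville's formula,
$\ln f=\ln\det D\Phi_1=\int_0^1(\dv\xi)(\Phi_t,t)\dd t$. For
$1\le|\beta|\le r$, the spatial derivative $y=\partial^\beta\Phi_t$ solves
$\dot y=D\xi(\Phi_t,t)y+P_\beta$, where $P_\beta$ is a polynomial in
derivatives of $\xi$ of order at most $|\beta|$ and derivatives of $\Phi_t$ of
order less than $|\beta|$. Gronwall's inequality and induction bound these
derivatives in terms of $d,k,H$. Since $\|\dv\xi\|_{C^r}\le dH$, the chain rule
gives the claim.
\end{proof}

Exact flows will not appear again. From now on, $C$ and the constants in
$O(\cdot)$ depend only on $d,k,B$ and may change from line to line.

\subsection{The Divergence Equation on the Ball}

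To move $f$ to $1$ along the path $(1-t)f+t$, we need a flux with divergence
$f-1$. It should vanish on $\partial\Omega$, since a numerical step along a
merely tangent field can leave the ball. Put
\[
 \phi(x)=\tfrac12\left(\tfrac14-|x|^2\right),\qquad
 (\Dv M)_i=\sum_j\partial_jM_{ij}.
\]
If $M$ is an antisymmetric matrix field of class $C^2$, then
$\Dv(\phi M)=\phi\Dv M-Mx$ is divergence free, because second derivatives
commute. Thus
\begin{equation}\label{eq:curl}
 \dv(Mx)=\dv(\phi\Dv M).
\end{equation}
This exchanges the tangent field $Mx$ for one that vanishes on the boundary. A
correction of this type is used by Dacorogna and Moser \cite{DM}. The next
lemma combines the formula from Poincar\'e's lemma with \'E.~Cartan's averaging
over a compact group, see \cite{CE}.

\begin{lemma}[Explicit Flux]\label{lem:flux}
Let $g\in C^r(\Omega)$ with $\int g\dd\nu=0$. There are a vector field $u$ and
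an antisymmetric matrix field $M$ on $\Omega$ such that
\[
 g=\dv(\phi u+Mx),\qquad \|u\|_{C^r}+\|M\|_{C^r}\le C\|g\|_{C^r}.
\]
\end{lemma}

\begin{proof}
Let $d\ge2$, and write a Haar distributed element of $SO(d)$ as $\e^A$, with
$A$ antisymmetric and $\|A\|\le\pi$. (Take the principal logarithm, which is
defined almost surely.) The function $\bar g(x)=\mathbb E\,g(\e^Ax)$ is radial,
has mean zero and satisfies $\|\bar g\|_{C^r}\le C\|g\|_{C^r}$. Since
$\tr A=0$, we have $\partial_s\,g(\e^{sA}x)=\dv\big(g(\e^{sA}x)Ax\big)$. Hence
\[
 g-\bar g=\dv(Mx),\qquad M(x)=-\mathbb E\int_0^1g(\e^{sA}x)A\dd s,
\]
and differentiation under the integral bounds $\|M\|_{C^r}$.

The field $v(x)=x\int_0^1s^{d-1}\bar g(sx)\dd s$ satisfies
$\dv v=\int_0^1\partial_s\big(s^d\bar g(sx)\big)\dd s=\bar g$. Set $u=v/\phi$.
The $C^r$ bound for $u$ is clear on $|x|\le\frac13$. The function
$G(s)=s^{d-1}\bar g(se_1)$ has integral zero over $[0,\frac12]$, so
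$v(x)=-x|x|^{-d}\int_{|x|}^{1/2}G(s)\dd s$ and
\[
 u(x)=-\frac{4x}{|x|^d(1+2|x|)}\int_0^1G\big((1-s)|x|+\tfrac s2\big)\dd s .
\]
This gives the bound on $\frac14\le|x|\le\frac12$.

For $d=1$ take $M=0$ and $u(x)=\phi(x)^{-1}\int_{-1/2}^xg(s)\dd s$. Then
$u(x)=-\frac4{1+2x}\int_0^1g((1-s)x+\frac s2)\dd s$, which gives the bound for
$x\ge-\frac14$. The case $x\le\frac14$ is symmetric.
\end{proof}

\section{Learning with Discretized Neural ODEs}\label{sec:learning}

\subsection{The Runge-Kutta Scheme and its Density}

Let $m\in\N$, $h=1/m$ and $t_j=jh$. For a field $\eta\in C^1(Z,\R^d)$, the
stages and steps of the explicit second order Runge-Kutta scheme are
\[
 Y_j(x)=x+\tfrac h2\eta(x,t_j),\qquad
 S_j(x)=x+h\,\eta\big(Y_j(x),t_j+\tfrac h2\big),\qquad 0\le j<m.
\]
We write $x_0=x$ and $x_{j+1}=S_j(x_j)$ for the numerical trajectory, and
$\Psi(x)=x_m$ for its endpoint. Call $\eta$ \emph{admissible} if
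\begin{itemize}
 \item[(a)] $h\|D\eta\|\le\frac12$ on $Z$;
 \item[(b)] $Y_j(\Omega)\subset\Omega$ and $S_j(\Omega)=\Omega$ for all $j$.
\end{itemize}
The following facts are familiar from invertible residual networks
\cite{behrmann}.

\begin{lemma}[Density of the Discretized Flow]\label{lem:density}
If $\eta$ satisfies \textup{(a)} and vanishes on $\partial\Omega\times[0,1]$,
then it is admissible. If $\eta$ is admissible, then $\|DS_j-I\|\le\frac58$,
the map $\Psi$ is a bijection of $\Omega$, and $(\Psi^{-1})_*\nu$ has a density
$f_\eta$ with
\begin{equation}\label{eq:density}
 \ln f_\eta(x)=\sum_{j=0}^{m-1}\ln\det DS_j(x_j),\qquad |\ln f_\eta|\le dm.
\end{equation}
\end{lemma}

\begin{proof}
For the first claim, extend $\eta$ by zero outside $\Omega$. The extension is
$\frac1{2h}$-Lipschitz in $x$. So $Y_j$ and $S_j$ differ from the identity by
maps with Lipschitz constants at most $\frac14$ and $\frac58$, and they are
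bijections of $\R^d$ by Banach's fixed point theorem. They fix every point
outside $\Omega$, which gives (b).

For admissible $\eta$, the formula
\begin{equation}\label{eq:jac}
 DS_j(x)=I+h\,D\eta\big(Y_j(x),t_j+\tfrac h2\big)
 \big(I+\tfrac h2D\eta(x,t_j)\big)
\end{equation}
gives $\|DS_j-I\|\le\frac58$. Thus $S_j$ is injective on the convex set
$\Omega$, and $\e^{-d}\le(\frac38)^d\le\det DS_j\le(\frac{13}8)^d\le\e^d$. A
change of variables gives $f_\eta=\det D\Psi$, and \eqref{eq:density} follows
from the chain rule.
\end{proof}

\subsection{Networks with \texttt{ReQU} Activation}

Let $\sigma(s)=\max\{s,0\}^2$, $L\ge2$ and $W\ge d+1$. A network in $\NN(L,W)$
is a map $\eta_\theta:\R^{d+1}\to\R^d$ made of $L-1$ hidden layers
$y\mapsto\sigma(wy+b)$ of width $W$ and a linear output layer. The weights and
biases form a vector $\theta\in[-1,1]^q$ with $q\le2LW^2$. Narrower layers are
included by setting weights to zero.

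\begin{lemma}[Lipschitz Bound for Networks]\label{lem:lip}
For $t\in[0,1]$, both $\eta_\theta(x,t)$ and $D\eta_\theta(x,t)$ are Lipschitz
in $(x,\theta)\in\Omega\times[-1,1]^q$ with constant $\Lambda=(5W)^{2^L}$, for
the distance $|x-x'|+|\theta-\theta'|_\infty$.
\end{lemma}

\begin{proof}
Equip the cube $[-1,1]^{d+1+q}$ of all $(z,\theta)$ with the maximum norm, and
measure the total derivative $F'$ of a scalar function in the dual norm. Put
$[F]=\sup|F|+\sup|F'|+\frac12\Lip(F')$. The product rule and
$\sigma(F)'=2\max\{F,0\}F'$ give
\[
 [FG]\le[F][G],\qquad[\sigma(F)]\le[F]^2 .
\]
Each coordinate function has $[F]=2$. Hence the preactivations of layer $l$
satisfy $[F]\le a_l$, where $a_1=6W$ and $a_{l+1}=4Wa_l^2$. By induction
$4Wa_l\le(5W)^{2^l}$. Both Lipschitz constants are at most
$2\sqrt d\,a_L\le\Lambda$.
\end{proof}

For approximation we glue Taylor polynomials with a partition of unity, as in
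\cite{yarotsky,guehring}. The quartic B-spline
\[
 b(s)=\frac1{24}\sum_{l=0}^5(-1)^l\binom5l\sigma(s-l)^2
\]
is $C^3$, has support $[0,5]$, and its integer translates sum to one. Given
$K\in\N$, put $b_J(z)=\prod_{i=1}^{d+1}b(Kz_i-J_i)$ for $J\in\mathbb Z^{d+1}$.
Keep the $O(K^{d+1})$ indices for which the support of $b_J$ meets $Z$, and fix
a point $z^J$ in each intersection. For $v\in C^r(Z)$ define
\[
 Qv=\sum_Jb_J\,T_Jv,
\]
where $T_Jv$ is the Taylor polynomial of degree $r-1$ at $z^J$. We apply the
linear operator $Q$ entrywise, so it preserves antisymmetry. Functions on
$\Omega$ are regarded as functions on $Z$.

\begin{lemma}[Spline Approximation]\label{lem:spline}
For $0\le\ell\le3$ we have
$\|Qv-v\|_{C^\ell(Z)}\le CK^{\ell-r}\|v\|_{C^r(Z)}$.
\end{lemma}

\begin{proof}
On $Z$ we have $Qv-v=\sum_Jb_J(T_Jv-v)$, and each point lies in at most
$6^{d+1}$ of the supports. Let $|\beta|\le3$. Then
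$|\partial^\beta b_J|\le CK^{|\beta|}$. Taylor's formula in the convex set $Z$
gives $|\partial^\beta(T_Jv-v)|\le CK^{|\beta|-r}\|v\|_{C^r}$ on
$Z\cap\operatorname{supp}b_J$. Now apply the Leibniz rule.
\end{proof}

ReQU networks multiply exactly \cite{LTY} and therefore reproduce splines
\cite{belomestny}. We need the following form of this fact. For an integer
$N\ge2$, an \emph{$(N,K)$-product} is a product of $N$ factors, each of the
form $c$, $K$, $z_i$ or $\sigma(z_i-c)$ with a constant $|c|\le N$.

\begin{lemma}[Exact Representation]\label{lem:exact}
If each component of a field is a sum of at most $NK^{d+1}$ $(N,K)$-products,
then the field lies in $\NN(L,W)$ for all $L\ge N+1$ and $W\ge C_0K^{d+1}$,
where $C_0=C_0(N,d)$.
\end{lemma}

\begin{proof}
The identity
\[
 4yy'=\sigma(y+y')+\sigma(-y-y')-\sigma(y-y')-\sigma(y'-y)
\]
multiplies two linear combinations of the neurons of one layer, using four
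neurons of the next. With $y'=1$ it passes $y$ on unchanged. Every factor is a
combination of first layer neurons with coefficients of modulus at most $N$.
For the factor $K$, use $K$ neurons $\sigma(1)$ shared by all products.
Multiply in one factor per layer, and pass on the unused factors and the
finished products. The output layer adds up the products. This network has any
prescribed depth $L\ge N+1$, width at most $C(N,d)K^{d+1}$, and parameters of
modulus at most $2N$.

Now replace each neuron $\sigma(y)$ by $(2N)^3$ copies of $\sigma(y/(2N))$.
These sum to $2N\sigma(y)$, so dividing their outgoing weights by $2N$ restores
the function. All parameters then lie in $[-1,1]$.
\end{proof}

\subsection{Empirical Risk Minimization}

Let $\Adm$ be the set of $\theta\in[-1,1]^q$ for which $\eta_\theta$ is
admissible. It contains $0$, and it is compact because (a) and (b) persist
under $C^1$ limits. The hypothesis space consists of the measures
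$\mu_\theta=f_\theta\nu$ with $f_\theta=f_{\eta_\theta}$ and $\theta\in\Adm$.
Given independent samples $X_1,\dots,X_n\sim\mu=f\nu$, an \emph{ERM learner} is
$\widehat\mu_n=\mu_{\widehat\theta}$, where $\widehat\theta$ is any measurable
maximizer of $\sum_i\ln f_\theta(X_i)$ over $\Adm$. Its error is measured by
$\KL(\mu\|\mu_\theta)=\int\ln(f/f_\theta)\dd\mu$. Define the generalization
error
\[
 \egen=\sup_{\theta\in\Adm}
 \bigg|\frac1n\sum_{i=1}^n\ln f_\theta(X_i)-\int\ln f_\theta\dd\mu\bigg|.
\]
Maximality gives $\int(\ln f_\theta-\ln f_{\widehat\theta})\dd\mu\le2\egen$,
that is,
\begin{equation}\label{eq:erm}
 \KL(\mu\|\widehat\mu_n)\le\KL(\mu\|\mu_\theta)+2\egen
 \qquad\text{for all }\theta\in\Adm.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Model Error Bounds}

Let $\mu=f\nu\in\mathcal P_B$ and $\rho(x,t)=(1-t)f(x)+t$. Since
$\rho\ge\e^{-B}$, the functions $\rho$, $1/\rho$ and $\ln\rho$ have $C^r(Z)$
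norms at most $C$.

\begin{lemma}[Neural Solution of the Continuity Equation]\label{lem:field}
There are $L_0$ and $C_0$, depending only on $d,k,B$, with the following
property. For each $K\in\N$ there is a field $\eta$ that lies in $\NN(L,W)$ for
all $L\ge L_0$ and $W\ge C_0K^{d+1}$, vanishes on $\partial\Omega\times[0,1]$,
and satisfies
\begin{equation}\label{eq:residual}
 \|\eta\|_{C^2(Z)}\le C,\qquad
 \|\partial_t\rho+\dv(\rho\eta)\|_{C^0(Z)}\le CK^{1-r}.
\end{equation}
\end{lemma}

\begin{proof}
Take $u$ and $M$ from Lemma~\ref{lem:flux} for $g=f-1=-\partial_t\rho$, and set
\[
 w=\phi\,(Qu+\Dv QM),\qquad \eta=Q(1/\rho)\,w .
\]
The factor $\phi$ gives the boundary values. Since $r\ge3$,
Lemma~\ref{lem:spline} bounds $Qu$, $QM$ and $Q(1/\rho)$ in $C^3$, and hence
$w$ and $\eta$ in $C^2$. By \eqref{eq:curl} and Lemma~\ref{lem:spline} with
$\ell=1$,
\[
 \dv w=\dv\big(\phi\,Qu+(QM)x\big)=g+O(K^{1-r}).
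\]
Also $\rho\eta-w=\rho\,\big(Q(1/\rho)-1/\rho\big)\,w$ is $O(K^{1-r})$ in $C^1$.
This proves \eqref{eq:residual}.

Expand $\eta$ as a double sum over spline indices $J,J'$. Only the $O(K^{d+1})$
pairs with overlapping supports contribute. The Taylor polynomials have bounded
degree and bounded coefficients. Moreover
$\sigma(Kz_i-J_i-l)=K^2\sigma(z_i-c)$ with $|c|\le6$, and
$(\sigma(s)^2)'=4s\sigma(s)$. So each pair contributes $O(1)$ $(N,K)$-products
for some $N=N(d,k,B)$. After enlarging $N$, Lemma~\ref{lem:exact} applies.
\end{proof}

\begin{theorem}[Model Error Bound]\label{thm:model}
There are $L_0,W_0,m_0$, depending only on $d,k,B$, such that for
$\mu=f\nu\in\mathcal P_B$, $L\ge L_0$, $W\ge W_0$ and $m\ge m_0$, some
$\theta\in\Adm$ satisfies
\begin{equation}\label{eq:model}
 \sup_\Omega\Big|\ln\frac{f_\theta}f\Big|\le C\big(W^{-\frac{k-2}{d+1}}+h\big),
 \qquad
 \KL(\mu\|\mu_\theta)\le C\big(W^{-\frac{2(k-2)}{d+1}}+h^2\big).
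\end{equation}
\end{theorem}

\begin{proof}
Let $\eta=\eta_\theta$ be the field of Lemma~\ref{lem:field} for
$K=\lfloor(W/C_0)^{1/(d+1)}\rfloor\ge1$, so that
$K^{1-r}\le CW^{-(k-2)/(d+1)}$. As $\|D\eta\|\le C$, it is admissible for
$m\ge m_0$ by Lemma~\ref{lem:density}. The $C^2$ bound and \eqref{eq:jac} give
\[
 x_{j+1}=x_j+h\,\eta(x_j,t_j)+O(h^2),\qquad
 DS_j(x_j)=I+h\,D\eta(x_j,t_j)+O(h^2).
\]
We apply Taylor's formula to $\ln\rho$ on $Z$, and use
$\ln\det(I+E)=\tr E+O(\|E\|^2)$ for $\|E\|\le\frac58$. This yields
\begin{multline*}
 \ln\rho(x_{j+1},t_{j+1})-\ln\rho(x_j,t_j)+\ln\det DS_j(x_j)\\
 =h\,\big(\partial_t\ln\rho+\eta\cdot\nabla\ln\rho+\dv\eta\big)(x_j,t_j)+O(h^2).
\end{multline*}
The bracket equals $(\partial_t\rho+\dv(\rho\eta))/\rho=O(K^{1-r})$. Sum over
$j$. Since $\rho(\cdot,0)=f$ and $\rho(\cdot,1)=1$, the left sides add up to
$\ln f_\theta(x)-\ln f(x)$ by \eqref{eq:density}. Hence
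\[
 \lambda:=\ln(f_\theta/f)=O(K^{1-r}+h),
\]
which is the first bound. Since $f_\theta$ is a probability density,
$\int\e^\lambda\dd\mu=1$. As $|\lambda|\le C$, we conclude
\begin{equation}\label{eq:square}
 \KL(\mu\|\mu_\theta)=\int(\e^\lambda-1-\lambda)\dd\mu\le C\int\lambda^2\dd\mu ,
\end{equation}
which gives the second bound.
\end{proof}

\subsection{Generalization Error Bounds}

Hoeffding's inequality \cite{hoeffding} states that the mean of $n$ independent
random variables with values in $[-R,R]$ deviates from its expectation by more
than $a$ with probability at most $2\exp(-na^2/(2R^2))$. We combine it with the
standard discretization of the parameter space \cite[Chapter~4]{SSBD}.

\begin{theorem}[Concentration of the Generalization Error]\label{thm:gen}
Let $\mathcal E=LW^2(m+2^L\ln W+\ln n)$ and $s>0$. For any probability measure
$\mu$ on $\Omega$, with probability at least $1-\e^{-s}$,
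\[
 \egen\le Cm\sqrt{\frac{\mathcal E+s}n},
\]
where $C$ depends only on $d$.
\end{theorem}

\begin{proof}
Let $\theta,\theta'\in\Adm$ and $\Delta=|\theta-\theta'|_\infty$. By (a) and
Lemma~\ref{lem:lip},
\[
 h\,|\eta_\theta(x,t)-\eta_{\theta'}(x',t)|\le\tfrac12|x-x'|+\Lambda\Delta
 \qquad(x,x'\in\Omega).
\]
Let $x_j,x_j'$ be the two trajectories from a common starting point, with
stages $y_j,y_j'$. They lie in $\Omega$ by (b), so
\[
 |y_j-y_j'|\le\tfrac54|x_j-x_j'|+\tfrac12\Lambda\Delta,\qquad
 |x_{j+1}-x_{j+1}'|\le2|x_j-x_j'|+2\Lambda\Delta.
\]
All these distances are therefore at most $2^{m+1}\Lambda\Delta$. By
\eqref{eq:jac}, (a) and Lemma~\ref{lem:lip}, the Jacobians of corresponding
steps differ by at most $C2^m\Lambda^2\Delta$. On the convex set
$\|E\|\le\frac58$ we have $\|(I+E)^{-1}\|\le3$, so $\ln\det(I+E)$ is
$3d$-Lipschitz there. Thus \eqref{eq:density} gives
\[
 \sup_\Omega|\ln f_\theta-\ln f_{\theta'}|\le\Gamma\Delta,\qquad
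 \Gamma=Cm2^m\Lambda^2 .
\]

Divide $[-1,1]^q$ into $V=\lceil2n\Gamma\rceil^q$ cubes of side at most
$1/(n\Gamma)$. Choose a point of $\Adm$ in each cube that contains one. Every
$\ln f_\theta$ is then uniformly within $1/n$ of one of at most $V$ chosen
functions, and these take values in $[-dm,dm]$. By Hoeffding's inequality and a
union bound, with probability at least $1-\e^{-s}$,
\[
 \egen\le\frac2n+dm\sqrt{\frac{2(\ln(2V)+s)}n}.
\]
Finally, $\ln(2V)\le C\mathcal E$.
\end{proof}

\subsection{Learnability of $\mathcal T_{d,k}$}

We now let the depth, the width and the step size $h_n=1/m_n$ depend on $n$,
subject to
\begin{equation}\label{eq:growth}
 L_n,\,W_n,\,m_n\to\infty,\qquad 2^{L_n}W_nm_n=n^{o(1)}.
\end{equation}
In particular, $\mathcal E=n^{o(1)}$.

\begin{theorem}[Learnability]\label{thm:learn}
Assume \eqref{eq:growth}. Let $\mu\in\mathcal T_{d,k}$, or more generally let
$\mu$ have a continuous density $f$ on $\Omega$. Then every sequence of ERM
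learners satisfies $\Pr(\KL(\mu\|\widehat\mu_n)>\varepsilon)\to0$ for all
$\varepsilon>0$.
\end{theorem}

\begin{proof}
Choose a polynomial $P$ with $f<P\le f+\varepsilon/2$ on $\Omega$, and put
$\tilde f=P/\int P\dd\nu$. Then $\tilde f\nu\in\mathcal P_B$ for some $B$, and
$f/\tilde f\le1+\varepsilon/2$. The first bound in \eqref{eq:model}, applied to
$\tilde f$, yields admissible $\theta_n$ with
$\KL(\mu\|\mu_{\theta_n})\le\varepsilon/2+o(1)$. Theorem~\ref{thm:gen} with
$s=\sqrt n$ shows that $\egen\to0$ in probability. Now use \eqref{eq:erm}.
\end{proof}

\subsection{PAC-Learnability of $\mathcal T_{d,k,H}$}

Let $\mu\in\mathcal P_B$, $L\ge L_0$, $W\ge W_0$ and $m\ge m_0$. By
\eqref{eq:erm} and Theorems~\ref{thm:model} and~\ref{thm:gen}, with probability
at least $1-\e^{-s}$,
\begin{equation}\label{eq:master}
 \KL(\mu\|\widehat\mu_n)\le
 C\bigg(W^{-\frac{2(k-2)}{d+1}}+m^{-2}+m\sqrt{\frac{\mathcal E+s}n}\bigg).
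\end{equation}
For $p\in(0,1)$ and $R_0=\sqrt5/2$, the width and the number of steps chosen in
\cite[Section~4.3]{EGR} are
\[
 W_n^\circ=\Big\lceil\frac{p\ln n}{4d\sqrt{R_0}}\Big\rceil,\qquad
 m_n^\circ=\Big\lceil\frac{(1-p)\ln n}{4d}\Big\rceil .
\]

\begin{theorem}[PAC-Learnability]\label{thm:pac}
Let $p\in(0,1)$ and $\gamma=\min\{2,\frac{k-1}{d+1}\}$. Assume
\eqref{eq:growth}, and let $W_n\ge W_n^\circ$ and $m_n\ge m_n^\circ$ for all
large $n$. Then for all $\mu\in\mathcal T_{d,k,H}$ and
$\varepsilon,\delta\in(0,1)$, every ERM learner satisfies
$\Pr(\KL(\mu\|\widehat\mu_n)>\varepsilon)\le\delta$ as soon as
\begin{equation}\label{eq:sample}
 n\ge\max\Bigg\{\widetilde N,\
 \exp\bigg(\Big(\frac{2c(p)}\varepsilon\Big)^{1/\gamma}\bigg),\
 \bigg(\frac{\ln(1/\delta)}
 {\frac{\varepsilon^2}{16(4d)^{2d}}+2^{2d}}\bigg)^{1/p}\Bigg\}.
\end{equation}
Here $c(p)=c_1p^{-\frac{k-1}{d+1}}+c_2(1-p)^{-2}$ with $c_1,c_2$ depending only
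on $d,k,H$, and $\widetilde N$ is independent of $\mu$, $\varepsilon$ and
$\delta$.
\end{theorem}

\begin{proof}
Take $B$ from Lemma~\ref{lem:target} and $s=(2^{2d}+1)n^p$. By
\eqref{eq:growth}, the last term in \eqref{eq:master} is $n^{-(1-p)/2+o(1)}$.
Choose $\widetilde N$ such that, for $n\ge\widetilde N$, this term is at most
$m_n^{-2}$ and all the lower bounds on $L_n,W_n,m_n$ hold. Since
$2(k-2)\ge k-1$, with probability at least $1-\e^{-s}$,
\[
 \KL(\mu\|\widehat\mu_n)
 \le C\Big((W_n^\circ)^{-\frac{k-1}{d+1}}+2(m_n^\circ)^{-2}\Big)
 \le c(p)(\ln n)^{-\gamma}.
\]
The second entry of \eqref{eq:sample} makes the right side at most
$\varepsilon/2$. The third gives $\e^{-s}\le\delta$.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:schedule}
The requirement \eqref{eq:sample} is that of \cite[Section~4.4]{EGR}, with the
unspecified constants $C_H,\widehat C_H$ absorbed in $c_1,c_2$. The auxiliary
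index $K_n$ of that paper is determined by $W_n$, and we omit it. The depth is
printed there as
\[
 \big\lfloor\log_4\log_{\omega_n}\ln n^{\frac{1-p}{8d}}\big\rfloor,\qquad
 \omega_n=2\sqrt{R_0}\,W_n^\circ .
\]
Both $\omega_n$ and $\ln n^{(1-p)/(8d)}$ are of order $\ln n$. So the logarithm
to base $\omega_n$ tends to $1$, and this depth is at most $0$ for large $n$.
It has to be replaced for the statement to make sense.

Theorems~\ref{thm:learn} and~\ref{thm:pac} cover both natural replacements. One
may keep $W_n^\circ$ and $m_n^\circ$ and take any $L_n\to\infty$ with
$L_n=o(\ln n)$. Then (a) is a constraint on the parameters. Or one may require,
as intended in \cite{EGR}, that (a) hold for every network of the given size.
By Lemma~\ref{lem:lip} this is achieved by $W_n=W_n^\circ$,
$L_n=\lceil\log_2\ln\ln n\rceil$ and $m_n=2(5W_n)^{2^{L_n}}$. Here $\ln m_n$ is
of order $(\ln\ln n)^2$, so both theorems again apply.
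\end{remark}

\begin{remark}[Compactly supported fields]
The approximating fields in \cite{EGR} vanish outside the ball. Our theorems
remain true if the likelihood is maximized only over admissible networks with
this additional property. Indeed, shrinking the class can only decrease
$\egen$, so it suffices to modify the field of Lemma~\ref{lem:field}. Write it
as $\eta=\phi v$ with $\|v\|_{C^2}\le C$, and put
\[
 \tau=K^{2-2r},\qquad \chi=\frac{\sigma(\phi)-\sigma(\phi-\tau)}{2\tau},\qquad
 \tilde\eta=\chi v .
\]
Then $\tilde\eta$ vanishes for $x\notin\Omega$. The construction of
Lemma~\ref{lem:exact} represents it with one more layer, since $1/\tau$ is a
power of $K$ and $\sigma(\phi)$, $\sigma(\phi-\tau)$ are second layer neurons.
On $\Omega$ we have $0\le\chi\le\phi$ and $|\nabla\chi|\le\frac12$. For
$m\ge C$ it follows that $\tilde\eta$ is admissible, that
$|\ln f_{\tilde\eta}|\le C$ by \eqref{eq:density} and \eqref{eq:jac}, and that
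$\phi\circ Y_j$ and $\phi\circ S_j$ are at least $(1-Ch)\phi$. So for a
suitable constant $C'$, a trajectory starting in $\{\phi\ge C'\tau\}$ stays,
with its stages, in the ball $\{\phi\ge\tau\}$. There
$\tilde\eta=\eta-\tau v/2$ obeys \eqref{eq:residual}. The first bound in
\eqref{eq:model} thus holds outside a shell of mass $O(\tau)$. The shell adds
only $O(\tau)$ to \eqref{eq:square}, and $o(1)$ in the proof of
Theorem~\ref{thm:learn}.
\end{remark}

The exponential dependence on $1/\varepsilon$ in \eqref{eq:sample} is due only
to the logarithmic size of $W_n^\circ$ and $m_n^\circ$. Balancing the terms of
\eqref{eq:master} removes it.

\begin{corollary}[Polynomial Sample Requirement]
Let $\kappa=\frac{d+1}{k-2}$ and $a=\frac1{7+2\kappa}$. Take $L_n=L_0$,
$m_n=\lceil n^a\rceil$ and $W_n=\lceil n^{\kappa a}\rceil$. There are $C$ and
$n_0$, depending only on $d,k,H$, such that
\[
 \Pr\big(\KL(\mu\|\widehat\mu_n)>Cn^{-2a}\big)\le\exp(-n^{1-6a})
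 \qquad\text{for all }\mu\in\mathcal T_{d,k,H},\ n\ge n_0 .
\]
\end{corollary}

\begin{proof}
Here $\mathcal E\le Cn^{(2\kappa+1)a}=Cn^{1-6a}$. For $s=n^{1-6a}$, each of the
three terms in \eqref{eq:master} is $O(n^{-2a})$.
\end{proof}

We do not claim that this exponent is optimal.

\end{document}
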